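\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Note on two short proofs for the diffusion operators\\
of a non-negative matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we simplify the proofs of two theorems of Hong and Burnside on
the D-iteration of a non-negative matrix. The first compares two partial
diffusions of the same non-negative fluid. We obtain its three inequalities
from one identity; the inequality on the total fluid assumes that the matrix
does not increase this total. The second is the convergence to an eigenvector
when only negative fluids are diffused. We prove it directly, without the
first, for every matrix with a strictly positive left eigenvector for the
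eigenvalue $1$ and every fair sequence of nodes. We also show that fairness is
necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}
The D-iteration \cite{d-algo,dohy} approaches a solution of
\[
X=PX+B
\]
by diffusing fluid from one node at a time. For $P\ge0$ and $B\ge0$, the main
theorem of Hong and Burnside \cite[Theorem 5]{hb} says that diffusing larger
fractions of the fluid gives a larger history vector. They deduce from it the
convergence of the eigenvector algorithm DI$+$ of \cite{dip} when $P$ is
irreducible and ergodic with spectral radius $1$ and only negative fluids are
diffused \cite[Theorem 6]{hb}. The closest later work is by Hong, Mathieu and
Burnside \cite[Theorems 10 and 11]{hmb}. They keep both arguments, make a
fairness assumption explicit, and extend the convergence to reducible matrices
with a strictly positive left eigenvector for $1$. We know of no other proofs
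of these statements.

We reprove both theorems, the second in the extended form, from one
observation: the history vector evolves by a non-negative matrix. For full
diffusions this matrix is written down in \cite[Remark 2]{dohy} and
\cite[Theorem 2]{hmb}, but the proofs above do not use it. Exploiting its sign
follows the classical method of monotone iterations, for which see
\cite{or,rh,av}. For other convergence results on entry-by-entry eigenvector
computation, see \cite{lm,rlgl}.

\section{Notation}\label{sec:notation}
Inequalities between vectors or matrices are meant entry by entry. The symbols
are those of \cite{hb}:
\begin{itemize}
\item $P\ge0$ is an $N\times N$ matrix and $I_d$ is the identity;
\item $J_i$ is the diagonal matrix that projects on the $i$-th coordinate;
\item $I=(i_1,i_2,\dots)$ lists the nodes of $\{1,\dots,N\}$ in the order in
  which they are diffused;
\item $v\in\R^N$ has strictly positive entries, and
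  $\sigma_v(Y)=\sum_i v_iy_i$;
\item $e$ is the vector whose entries all equal $1/N$.
\end{itemize}
The matrix $P$ is called $\sigma_v$-decreasing when
$\sigma_v(PY)\le\sigma_v(Y)$ for every $Y\ge0$.

\subsection{Diffusion operators}
Step $n$ diffuses a fraction $\alpha_n\in[0,1]$ of the fluid at node $i_n$. Put
$A_n=\alpha_nJ_{i_n}$. The history $H_n$ and the residual fluid $F_n$ are
defined by $H_0=0$, $F_0=B$ and
\begin{align}
H_n&=H_{n-1}+A_nF_{n-1},\label{eq:H}\\
F_n&=(I_d-A_n+PA_n)F_{n-1}.\label{eq:F}
\end{align}
Each increment of $F$ is $P-I_d$ times the increment of $H$. Summing the
increments gives the usual balance equation
\begin{equation}\label{eq:bal}
F_n=B+(P-I_d)H_n.
\end{equation}
Since $0\le A_n\le I_d$, the diffusion operator in \eqref{eq:F} is
non-negative. So is the matrix obtained from it by exchanging $P$ and $A_n$ in
the product:
\[
Q_n=I_d-A_n+A_nP\ \ge\ 0.
\]

\begin{theorem}[{\cite[Theorem 5]{hb}}]\label{th:main}
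Let $(F_n,H_n)$ and $(F'_n,H'_n)$ start from the same $B\ge0$ and follow the
same sequence $I$, with fractions $0\le\alpha_n\le\alpha'_n\le1$. For every
$n$:
\begin{itemize}
\item[(i)] $\sigma_v(F'_n)\le\sigma_v(F_n)$, if $P$ is $\sigma_v$-decreasing;
\item[(ii)] $H'_n\ge H_n$;
\item[(iii)] $H'_n+F'_n\ge H_n+F_n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D_n=H'_n-H_n$. By \eqref{eq:bal}, $F'_n-F_n=PD_n-D_n$. The three claims
therefore read $\sigma_v(PD_n)\le\sigma_v(D_n)$, $D_n\ge0$ and $PD_n\ge0$, and
all follow from $D_n\ge0$. Subtracting the two copies of \eqref{eq:H} gives
\begin{align*}
D_n&=D_{n-1}+A_n(F'_{n-1}-F_{n-1})+(A'_n-A_n)F'_{n-1}\\
   &=Q_nD_{n-1}+(A'_n-A_n)F'_{n-1}.
\end{align*}
Here $Q_n\ge0$, $A'_n-A_n\ge0$, and $F'_{n-1}\ge0$ by \eqref{eq:F}. As $D_0=0$,
every $D_n$ is non-negative.
\end{proof}

\begin{remark}
The assumptions that $B\ge0$ and that $P$ is $\sigma_v$-decreasing are stated
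in \cite[Theorem 4]{hb} and left implicit in \cite[Theorem 5]{hb}. Both are
forced. Take $i_1=i$, $\alpha_1=0$ and $\alpha'_1=1$. At $n=1$, (ii) says
$b_i\ge0$. If $B$ is the $i$-th basis vector, (i) says
$\sigma_v(PB)\le\sigma_v(B)$, and these $N$ conditions mean that $P$ is
$\sigma_v$-decreasing.
\end{remark}

\begin{remark}
The induction for (ii) in \cite{hb,hmb} also rests on \eqref{eq:bal} and
$F'_n\ge0$. It distinguishes cases according to the node and to the sign of
$F_n-F'_n$ there, and the identity for $D_n$ removes these cases. It also
removes the separate argument for (i), which invokes two preliminary results on
$\sigma_v$-decreasing operators. That argument needs a further step, because
those results compare operators on the same vector, and a diffusion can reverse
the order of two total fluids. For instance, take $P=0$ and $v=(1,1)^t$, and
diffuse node $1$ in $(0,1)^t$ and in $(2,0)^t$.
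\end{remark}

\begin{remark}
The proof uses only $0\le A_n\le A'_n\le I_d$. It therefore applies unchanged
when several nodes are diffused at once, each with its own fraction.
\end{remark}

\subsection{Application to DI$+$}
The algorithm DI$+$ is the iteration with $B=Pe-e$ and $\alpha_n=1$. We say
that it \emph{diffuses only negative fluids} if $(F_{n-1})_{i_n}\le0$ for all
$n$. Such a sequence $I$ is \emph{fair} if no node keeps a strictly negative
fluid forever without being diffused: for each $i$, there are infinitely many
$n$ with $i_n=i$ or $(F_{n-1})_i\ge0$.

We assume $v^tP=v^t$. Then, for every $Y\in\R^N$,
\begin{equation}\label{eq:sub}
PY\ge Y\quad\Longrightarrow\quad PY=Y,
\end{equation}
because $\sigma_v(PY-Y)=0$ and all the weights $v_i$ are strictly positive.

\begin{theorem}[{\cite[Theorem 6]{hb}, \cite[Theorem 11]{hmb}}]\label{th:conv}
Suppose that $v^tP=v^t$ and that DI$+$ diffuses only negative fluids, along a
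fair sequence. Then:
\begin{itemize}
\item[(i)] $F_n\to0$ and $H_n\to X-e$, where $X\ge0$ is the greatest vector
  satisfying $PX=X$ and $X\le e$;
\item[(ii)] $\max_{i\in C}x_i=1/N$ for every set $C$ of nodes whose principal
  submatrix $P_C$ has an eigenvalue of modulus $1$. This includes the set of
  all nodes, so that $X\ne0$, and every strongly connected component of
  spectral radius $1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $X_n=e+H_n$. Equations \eqref{eq:bal} and \eqref{eq:H} become
\[
F_n=PX_n-X_n,\qquad X_n=Q_nX_{n-1}.
\]
If $PY=Y$ then $Q_nY=Y$. Since $Q_n\ge0$, every such $Y$ with $Y\le e=X_0$
satisfies $Y\le X_n$ for all $n$. In particular $X_n\ge0$. As only negative
fluids are diffused, $X_n$ is non-increasing. So it has a limit $X\le e$, which
lies above all these $Y$, and $F_n\to PX-X$.

Fix $i$. By fairness, $(F_{n-1})_i\ge(X_n-X_{n-1})_i$ for infinitely many $n$,
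and the right side tends to $0$. Hence $PX\ge X$, and $PX=X$ by \eqref{eq:sub}.

(ii) Let $Z$ be an eigenvector of $P_C$ for an eigenvalue of modulus $1$,
scaled so that $\max_i|z_i|=1/N$. Put $y_i=|z_i|$ on $C$ and $y_i=0$ elsewhere.
The triangle inequality gives $PY\ge Y$, so $PY=Y$ by \eqref{eq:sub}. By (i),
$Y\le X\le e$, which proves the claim.
\end{proof}

If $P$ is irreducible with spectral radius $1$, the Perron--Frobenius theorem
says that its left and right eigenspaces for $1$ are each spanned by a strictly
positive vector. So $v$ exists, and $X$ is the Perron vector with largest entry
$1/N$. This covers the setting of \cite{hb}, and ergodicity is not needed.

\begin{remark}
The proofs in \cite{hb,hmb} obtain $X_n\ge0$ by writing DI$+$ as the difference
of two auxiliary processes, each with $N$ preparatory steps, and applying
Theorem~\ref{th:main} to them. They then invoke the monotonicity of a weighted
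norm of $F_n$. To identify the limit, \cite{hmb} also follows the nodes with
positive fluid, splits the graph into three parts, and uses further convergence
results for spectral radius below $1$. The relation $X_n=Q_nX_{n-1}$ makes all
these steps unnecessary. What remains is the familiar monotone descent to a
greatest fixed point, and the passage from $Z$ to $|Z|$, which is borrowed from
the standard proof of the Perron--Frobenius theorem.
\end{remark}

\begin{remark}
Fairness is not mentioned in \cite{hb}, but it excludes only sequences for
which the conclusion is false. If $I$ is unfair, some node has a strictly
negative fluid at some time and is never diffused afterwards. It receives only
negative fluids, so its own fluid stays bounded away from $0$. Then
$PX_n-X_n\not\to0$, and the limit of $X_n$ is not fixed by $P$.

This can happen even when every diffused fluid is strictly negative. Let $N=3$,
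let all columns of $P$ equal $(1/4,1/4,1/2)^t$, and always diffuse node $1$.
Then $(F_n)_1=-4^{-n}/12$ and $(F_n)_2\le-1/12$ for all $n$.
\end{remark}

\begin{remark}
Reversing the inequalities gives the convergence for positive fluids, which was
conjectured in \cite[Remark 3]{hb} and obtained in \cite[Theorem 7]{hmb}. Let
$P$ be irreducible with spectral radius $1$, and let $Y$ be its Perron vector
with smallest entry $1/N$. Suppose that only positive fluids are diffused, with
fairness defined by the opposite sign. Then $X_n$ is non-decreasing, and
$X_n\le Y$ because $Q_n\ge0$ fixes $Y$. Fairness gives $PX\le X$ for the limit
$X$, so $PX=X$ by \eqref{eq:sub} applied to $-X$. Thus $X$ is a multiple of $Y$
with $e\le X\le Y$, that is, $X=Y$.

The bound $H_n+e\le1$, which is part of the same conjecture, is false. If $N=2$
and both columns of $P$ equal $(3/4,1/4)^t$, always diffusing node $1$ leads to
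the limit $(3/2,1/2)^t$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Both theorems come from the sign of $Q_n$. Applied to the difference of two
histories, this matrix gives the comparison of partial diffusions of a
non-negative fluid. Applied to $e+H_n$, it gives the convergence of DI$+$ and
identifies the limit, for fair diffusion of negative fluids when $v^tP=v^t$
with $v$ strictly positive.

\end{document}
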